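# Mosaic inference with few clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The mosaic permutation test of Spector, Barber and Candès (2025) checks whether the clusters in a panel regression have independent errors. It is exact under an invariance assumption. Without invariance, it is known to be valid for sub-Gaussian errors when the number of clusters $M$ diverges, and the case of few clusters was left open. We show that $M$ need not diverge. If the randomized statistics are not nearly tied, the test is asymptotically valid whenever an effective sample size, computed from the weights alone, diverges. In the original setting this quantity is at least of order $MT$, where $T$ is the number of periods. We assume no stationarity, no mixing and no central limit theorem within clusters. The proof rests on a dimension-free inequality: a bilinear form in two independent sub-Gaussian vectors has small odd moments whenever its operator norm is small relative to its Frobenius norm. The result fails for sub-exponential errors.

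## 1 Introduction

### 1.1 Setting

Consider a linear model for $N$ units over $T$ periods, with fixed covariates and error matrix $\epsilon\in\mathbb R^{N\times T}$. The units are partitioned into clusters $C_1,\dots,C_M$, with $M\ge2$, and we wish to test
$$\mathcal H_0:\quad \epsilon_{C_1},\dots,\epsilon_{C_M}\text{ are independent.}$$

The test of Spector, Barber and Candès (2025), henceforth SBC, starts from a symmetric matrix $P\ne I_T$ with $P^2=I_T$. Their examples change the sign of the errors, reverse time, or swap adjacent periods. Residuals $\hat\epsilon_{C_m}$ are computed by least squares within each cluster, using the covariates and their transforms by $P$. Given uniform random signs $Z\in\{\pm1\}^M$, the matrix $\tilde\epsilon$ replaces $\hat\epsilon_{C_m}$ by $\hat\epsilon_{C_m}P$ whenever $Z_m=-1$. The statistic and p-value are
$$S(\hat\epsilon)=\sum_{i,j}s_{ij}\hat\epsilon_i^\top\hat\epsilon_j,\qquad p=\tilde{\mathbb P}\big(S(\tilde\epsilon)\ge S(\hat\epsilon)\big).$$
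Here $s\neq0$ is a symmetric weight matrix that vanishes within clusters, and $\tilde{\mathbb P}$ conditions on the data. The event $p\le\alpha$ says that $S(\hat\epsilon)$ exceeds the $1-\alpha$ randomization quantile. With $R$ random draws, one uses $p_R=(1+\#\{j:S(\tilde\epsilon^{(j)})\ge S(\hat\epsilon)\})/(R+1)$.

The test is exact if $\epsilon_{C_m}\overset d=\epsilon_{C_m}P$ for every $m$. The main robustness result of SBC, their Theorem 3.2, dispenses with this invariance. It gives $\limsup\mathbb P(p\le\alpha)\le\alpha$ under five conditions:

1. The errors are mean zero and jointly sub-Gaussian.
2. Every off-diagonal block of $s$ has unit Frobenius norm.
3. The normalized variance of the statistic is bounded below.
4. The law of the statistic satisfies an anticoncentration bound.
5. $M\to\infty$.

Condition 5 excludes panels with a few large clusters, and SBC ask in their discussion whether robustness extends to fixed $M$.

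### 1.2 Contribution

**Contribution 1: validity for any number of clusters.** Theorem 2.1 answers this question for the test. It replaces conditions 2 and 5 by the requirement that an effective sample size $n_{\rm eff}$ diverges. This happens if $M\to\infty$ with balanced weights, or if $T\to\infty$ with any weights. It can also happen with both $M$ and $T$ fixed. Conditions 3 and 4 are replaced by the absence of near ties, and a version of the test with an arbitrarily small tolerance does not need even that. In the regime of SBC we recover their theorem without condition 4, and with $2+\delta$ moments in place of sub-Gaussianity.

**Contribution 2: an inequality for odd moments.** With few clusters, one cannot average over clusters to remove asymmetry. Proposition 2.1 shows that independence of two sub-Gaussian vectors already makes their bilinear forms nearly symmetric. It holds for every matrix, with no factor depending on the dimension or the rank. This is what allows clusters of any size and weights with any spectrum.

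**Contribution 3: limits of the result.** With six clusters and sub-exponential errors, the nominal 5% test can reject with limiting probability 14.8%. The no-tie condition cannot be replaced by conditions 3 and 4. For bounded $M$, the condition $n_{\rm eff}\to\infty$ cannot be dropped for any choice of weights.

### 1.3 Additional related literature

First, inference with few clusters usually assumes that cluster-level statistics are asymptotically Gaussian or symmetric (Ibragimov and Müller, 2016; Canay et al., 2017, 2021; Cai, 2021). Our passage from approximate symmetry to validity, including the no-tie condition, follows the approach of Canay et al. (2017). The difference is that we derive the symmetry from a tail condition.

Second, when no cluster is influential, quadratic forms obey an invariance principle (Rotar', 1979; Mossel et al., 2010). Wang and Xu (2022) use such a principle to justify a sign-flip test under arbitrary covariances. Proposition 2.3(a) is a routine argument of this type. These methods need many independent summands.

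Third, inner products have been studied when one vector is uniform on the sphere (Diaconis and Freedman, 1984), when one has independent coordinates (Duan et al., 2021), and when both are log-concave (Jiang et al., 2019). The last paper relates third moments of inner products to the Kannan–Lovász–Simonovits conjecture. Diakonikolas et al. (2025) certify the even moments of general sub-Gaussian vectors. We know of no published counterpart of Proposition 2.1.

Lastly, our key lemma recovers a polynomial of a vector from a noisy copy that reveals little about the vector. This idea is adapted from the subsampling argument of Katz and Trevisan (2000) for locally decodable codes. It is also related to the selection-bias bounds of Russo and Zou (2016) and to stochastic localization (Eldan, 2013). Comparing moments of the statistic and its randomization is the strategy of SBC.

## 2 Robustness with any number of clusters

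### 2.1 Key assumptions and notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. A vector $X$ is *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{\kappa^2|u|^2/2}$ for all $u$. This forces $\mathbb EX=0$.

Let $\Pi=(I_T-P)/2$, an orthogonal projection of rank $r\ge1$. For the three choices of $P$ above, $r\ge\lfloor T/2\rfloor$. Let $X_m$ stack the rows of $\hat\epsilon_{C_m}\Pi$. Put $\Omega=s\otimes\Pi/(\sqrt r\|s\|_F)$, so that $\|\Omega\|_F=1$, and denote its cluster blocks by $\Omega_{mm'}$ and its block rows by $\Omega_m$. Define
$$Q(z)=\sum_{m\ne m'}z_mz_{m'}X_m^\top\Omega_{mm'}X_{m'},\qquad z\in\{\pm1\}^M.$$
Since $P=(I_T-\Pi)-\Pi$, we have $S(\tilde\epsilon)=S(\hat\epsilon(I_T-\Pi))+\sqrt r\|s\|_F\,Q(Z)$. Hence $p=\tilde{\mathbb P}(Q(Z)\ge Q(\mathbf 1))$. We also consider the p-value with tolerance $\eta>0$,
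$$p^\eta=\tilde{\mathbb P}\big(Q(Z)\ge Q(\mathbf 1)-\eta\big).$$

Two features of the weights matter. Writing $s_{C_m}$ for the rows of $s$ in cluster $m$, set
$$n_{\rm eff}=\frac{r\|s\|_F^2}{\max_m\|s_{C_m}\|_{\rm op}^2},\qquad \nu=\frac{\max_m\|s_{C_m}\|_F}{\|s\|_F}.$$
Thus $\max_m\|\Omega_m\|_{\rm op}=n_{\rm eff}^{-1/2}$ and $\max_m\|\Omega_m\|_F=\nu$. In particular:

- For all weights, $n_{\rm eff}\ge r/\nu^2\ge2r$.
- Under condition 2, $\nu^2=1/M$ and so $n_{\rm eff}\ge Mr$.
- If $s$ is the adjacency matrix of a graph with $E$ edges and maximum degree $d$, then $n_{\rm eff}\ge2rE/d^2$. This can diverge with $M$ and $T$ fixed.

Limits are taken along an arbitrary sequence of datasets. The dimensions, clusters, covariates, weights, matrix $P$ and error law may all vary along the sequence.

**Assumption 2.1.** Each $X_m$ is $\kappa$-sub-Gaussian, for a fixed $\kappa$.

**Remark 1 (Dependence within clusters).** The residual map is an orthogonal projection that commutes with right multiplication by $P$. So it suffices that $\epsilon_{C_m}\Pi$ be $\kappa$-sub-Gaussian, which condition 1 implies. Bounded martingale differences qualify. So do arbitrary mixtures of centered Gaussian vectors whose covariances have bounded operator norm. When $P$ swaps adjacent periods, $\epsilon\Pi$ involves only increments, so random walks are allowed too.

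**Assumption 2.2 (No near ties).**
$$\lim_{\eta\downarrow0}\ \limsup\ \mathbb P\big(|Q(Z)-Q(\mathbf 1)|\le\eta,\ Z\ne\pm\mathbf 1\big)=0.$$

Proposition 2.3 gives two sufficient conditions for Assumption 2.2.

### 2.2 Key technical ingredient: finite-sample bounds on odd moments

**Proposition 2.1.** Let $X$ and $Y$ be independent 1-sub-Gaussian vectors of any dimensions, and let $A$ be a fixed matrix. For odd $k$, $\gamma\in(0,1/4)$ and square-integrable $f=f(X)$, $h=h(Y)$,
$$\big|\mathbb E[fh\,(X^\top AY)^k]\big|\le C(k,\gamma)\,\|f\|_2\|h\|_2\,\|A\|_{\rm op}^{\gamma}\|A\|_F^{k-\gamma}.$$

The elementary bound is of order $\|A\|_F^k$. The gain is a power of $\|A\|_{\rm op}/\|A\|_F$, although neither vector need be close to symmetric.

The factor $h$ lets us flip one cluster while holding the others fixed. For a symmetric array $c=(c_{mm'})$, let $Q_c(z)$ be $Q(z)$ with $\Omega_{mm'}$ replaced by $c_{mm'}\Omega_{mm'}$.

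**Proposition 2.2.** Suppose $\mathcal H_0$ and Assumption 2.1 hold, and $\max|c_{mm'}|\le1$. For all $M\ge2$, $K\in\mathbb N$, $z\in\{\pm1\}^M$ and $\gamma\in(0,1/4)$,
$$\big|\mathbb EQ_c(\mathbf 1)^K-\mathbb EQ_c(z)^K\big|\le C(K,\gamma)\,\kappa^{2K}\,\nu^{1-\gamma}\,n_{\rm eff}^{-\gamma/2}.$$

Under condition 2, taking $\gamma=1/5$ gives a bound of order $M^{-1/2}r^{-1/10}$. The corresponding estimate in SBC (their Proposition 3.1) does not improve with $T$.

### 2.3 Asymptotic Type I error control

Since $Q(z)=Q(-z)$, the p-value is a multiple of $1/L$, where $L=2^{M-1}$.

**Theorem 2.1.** Suppose $\mathcal H_0$ and Assumption 2.1 hold for every dataset, and $n_{\rm eff}\to\infty$. The number of clusters may be bounded or unbounded.

(a) For every $\eta>0$ and $\alpha\in(0,1)$, we have $\limsup\mathbb P(p^\eta\le\alpha)\le\alpha$.

(b) If Assumption 2.2 also holds, then
$$\sup_{\alpha\in(0,1)}\left|\mathbb P(p\le\alpha)-\frac{\lfloor L\alpha\rfloor}{L}\right|\to0
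\qquad\text{and}\qquad
\limsup\ \sup_{R\ge1,\ \alpha\in(0,1)}\{\mathbb P(p_R\le\alpha)-\alpha\}\le0.$$

The value $\lfloor L\alpha\rfloor/L$ is the level the test would have under exact invariance with no ties.

**Proposition 2.3.** Suppose $\mathcal H_0$ holds.

(a) *Many clusters.* Suppose $\nu\to0$ and $\liminf\operatorname{Var}Q(\mathbf 1)>0$. In place of Assumption 2.1, suppose only that $\mathbb EX_m=0$ and $\|\langle u,X_m\rangle\|_{2+\delta}\le\kappa|u|$ for all $u$ and $m$, with fixed $\kappa$ and $\delta\in(0,1]$. Then Assumption 2.2 and all conclusions of Theorem 2.1 hold.

(b) *A Gaussian component.* Suppose $(X_m)_m=X'+X''$, where $X''$ is centered Gaussian and independent of $X'$. Let $Q''$ be computed from $X''$. If $\min_{z\ne\pm\mathbf 1}\operatorname{Var}(Q''(z)-Q''(\mathbf 1))$ is bounded away from zero, then Assumption 2.2 holds.

**Remark 2 (Comparison with SBC).** Under condition 2, $\nu=M^{-1/2}$ and $\operatorname{Var}Q(\mathbf 1)=T\sigma_\delta^2/(2r)\ge\sigma_\delta^2/2$. Here $\sigma_\delta^2$ is the normalized variance that SBC bound below in condition 3. So conditions 1, 2, 3 and 5 give $\mathbb P(p\le\alpha)\to\alpha$. Neither condition 4 nor the further condition that SBC impose for equality is needed.

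### 2.4 Examples showing that the assumptions are needed

The first two examples share a design. Take six clusters of one unit each, no covariates, $P=-I_T$, and $s_{ij}=1$ for $i\ne j$. Then $n_{\rm eff}=6T$.

Split time into five intervals. On interval $e$, give units $e$ and $e+1$ the error vectors $U_e$ and $V_e$, and give the other units zero error. The ten vectors are independent, so $\mathcal H_0$ holds. With $\omega_e=\langle U_e,V_e\rangle$,
$$Q(z)=\frac{2}{\sqrt{30T}}\sum_{e=1}^5z_ez_{e+1}\omega_e.$$
The products $Z_eZ_{e+1}$ are independent uniform signs. Therefore $p=1/32$ exactly when all $\omega_e$ are positive, and
$$\mathbb P(p\le0.05)=\prod_{e=1}^5\mathbb P(\omega_e>0).$$

**Example 1 (Sub-exponential errors).** Let $U_e=(g_ig_j)_{i<j\le d}$ and $V_e=-(g_i'g_j')_{i<j\le d}$, where $g,g'$ are independent uniform sign vectors, drawn afresh for each $e$. The errors are bounded, centered and pairwise independent. By hypercontractivity (Bonami, 1970), $\|\langle u,X_m\rangle\|_q\le q|u|$ for all $q\ge2$.

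Here $\omega_e=(d-\langle g,g'\rangle^2)/2$, so $\omega_e/d$ converges in law to $(1-\chi_1^2)/2$. This limit is continuous and $T\asymp d^2$, so Assumption 2.2 holds. Yet
$$\mathbb P(p\le0.05)\to\mathbb P(\chi_1^2<1)^5\approx0.148.$$

**Example 2 (Near ties).** Let the first interval have length $T-4$, with independent standard normal errors. Let the other four have length one, with errors distributed as $\mathrm{Bern}(0.1)-0.1$. Then $Q(\mathbf 1)$ has a nondegenerate normal limit, and conditions 1–4 all hold. However,
$$\mathbb P(p\le0.05)=\tfrac12(0.82)^4\approx0.226.$$

**Example 3 (Bounded effective sample size).** Take any $P$ and any weights for which $M$ and $n_{\rm eff}$ stay bounded, with no covariates. Some block $\Omega_{mm'}$ has a singular value $\lambda\ge(Mn_{\rm eff})^{-1/2}$, with unit singular vectors $u,v$. Choose errors so that $X_m=\xi u$ and $X_{m'}=\xi'v$, where $\xi,\xi'$ are independent copies of $\mathrm{Bern}(0.1)-0.1$. Set all other errors to zero.

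Then $Q(z)=2\lambda z_mz_{m'}\xi\xi'$, and $\mathbb P(p^\eta\le1/2)=0.82$ for every $\eta<0.04\lambda$. So for bounded $M$ and no covariates, Theorem 2.1(a) holds for all sub-Gaussian error laws if and only if $n_{\rm eff}\to\infty$.

## 3 Discussion

With sub-Gaussian errors, the mosaic test needs a large effective sample size but not a large number of clusters. Several questions remain open.

- *Rates.* Our moment bounds hold in finite samples, but the conclusion about Type I error is asymptotic.
- *The exponent.* We do not claim that $1/4$ is optimal in Proposition 2.1. Independent skewed coordinates, with $A$ proportional to the identity, show that $\gamma$ cannot exceed 1.
- *Tails.* We do not know where validity ends between sub-Gaussian and sub-exponential tails.
- *Confidence intervals.* The intervals of SBC use a statistic that is linear in the errors. Our argument needs two independent random factors, so it does not cover them.

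## A Main proof details

The symbol $\lesssim$ hides constants depending only on exponents such as $k,K,q,\gamma,\delta$, never on dimensions. We write $\|D\|_{S_4}=\|D^\top D\|_F^{1/2}$. Lemmas B.1 and B.2 are proved in Appendix B.

### A.1 Proof of Proposition 2.1

For $\rho\in(0,1]$, let $\Phi_k(\rho)$ be the supremum of $|\mathbb E[fh(X^\top AY)^k]|$ over all dimensions and all admissible $X,Y,f,h,A$ with
$$\|f\|_2\le1,\quad\|h\|_2\le1,\quad\|A\|_F\le1,\quad\|A\|_{\rm op}\le\rho.$$
By homogeneity, it suffices to show $\Phi_k(\rho)\lesssim\rho^\gamma$. Lemma B.1(a, b) gives $|\mathbb E[fX]|\le1$ and $|\mathbb E[hY]|\le1$, so $\Phi_1(\rho)\le\rho$.

Fix an odd $k\ge3$ and $q>2$, and write $W=X^\top AY$. Steps 1–4 show that if $\|f\|_q\le1$ and $\|h\|_q\le1$, then
$$|\mathbb E[fhW^k]|\lesssim\rho^{1/4}+\Phi_{k-2}(\rho).\tag{A.1}$$
Step 5 completes the induction.

**Step 1: Splitting the spectrum.** Rotating $X$ and $Y$ separately and padding with zeros, we may assume $A=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ with $\lambda_1\ge\lambda_2\ge\dots\ge0$.

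Let $n_0=\lceil\rho^{-2}\rceil$ and $n_l=2^ln_0$. Split the indices into finitely many blocks $I_0=[1,n_0]$ and $I_l=(n_{l-1},n_l]$. Let $A_l$ be the part of $A$ on $I_l$, and put
$$w_l=\sqrt{n_l}\,\|A_l\|_{\rm op},\qquad v_l=\max_{j\le l}w_j2^{-3(l-j)/8}.$$
We have $w_0^2\le2$. For $l\ge1$, monotonicity and $|I_{l-1}|\ge n_l/4$ give $w_l^2\le4\|A_{l-1}\|_F^2$. Therefore
$$\sum_lw_l^2\le6,\qquad w_l\le v_l,\qquad\sum_lv_l^2\lesssim1.\tag{A.2}$$

For $t\in[0,1]$, let $A_{l,t}=A_0+\dots+A_{l-1}+tA_l$. Adding the blocks one at a time gives
$$\mathbb E[fhW^k]=k\sum_l\int_0^1J_{l,t}\,dt,\qquad J_{l,t}=\mathbb E\big[fh\,(X^\top A_lY)(X^\top A_{l,t}Y)^{k-1}\big].\tag{A.3}$$

Fix $l$ and $t$, and abbreviate $n=n_l$, $A'=A_{l,t}$ and $W'=X^\top A'Y$. In Steps 2–4 all vectors and matrices are restricted to the first $n$ coordinates. The variables $f$ and $h$ may still depend on all coordinates.

**Step 2: Rescaling the blocks.** Let $B$ be diagonal, with
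$$B_{ii}=n^{-1/8}\,2^{7(l-j)/16}\quad\text{for }i\in I_j,\ j\le l.$$
Put $\Lambda=B^{-1}A'$, so that $W'=\langle BX,\Lambda Y\rangle=\langle\Lambda X,BY\rangle$.

With $d=l-j$, block $I_j$ has at most $n2^{-d}$ indices. On that block the entries of $A'$, $\Lambda$ and $\Lambda B^{-1}$ are bounded respectively by
$$w_jn^{-1/2}2^{d/2},\qquad w_jn^{-3/8}2^{d/16},\qquad w_jn^{-1/4}2^{-3d/8}.$$
Summing geometric series and using (A.2), we obtain
$$
\begin{aligned}
&1+\|B\|_F\lesssim n^{3/8},&&\|A_l\|_{\rm op}=w_ln^{-1/2},&&\|A_l\|_{S_4}\lesssim n^{-1/4},\\
&\|\Lambda\|_{S_4}\lesssim n^{-1/8},&&\|\Lambda\|_{\rm op}\lesssim n^{-3/8}2^{l/16},&&\|\Lambda B^{-1}\|_{\rm op}\le v_ln^{-1/4}.
\end{aligned}\tag{A.4}
$$

**Step 3: Integration by parts in $X$.** Define the polynomial map
$$F(u)=\mathbb E\big[h\,A_lY\,\langle u,\Lambda Y\rangle^{k-1}\big].$$
Then $J_{l,t}=\mathbb E[f\langle X,F(BX)\rangle]$, so Lemma B.2 gives
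$$|J_{l,t}|\lesssim n^{3/8}\sum_{a=0}^{k-1}\|\nabla^aF(BX)\|_2.$$

Write $\mathbb E_Y$ for integration over $Y$ alone, and define $\mathbb E_X$ likewise. Up to a constant factor,
$$\nabla^aF(BX)=\mathbb E_Y\big[h\,W'^{\,k-1-a}\,A_lY\otimes(\Lambda Y)^{\otimes a}\big].$$
We apply Lemma B.1 conditionally on $X$, with $U=hW'^{\,k-1-a}$. Hölder's inequality and Lemma B.1(a) give $\|U\|_2\lesssim1$.

- For $a=0$, part (b) gives $\|F(BX)\|_2\lesssim\|A_l\|_{\rm op}\lesssim n^{-1/2}$.
- For $a\ge2$, part (c) gives $\|\nabla^aF(BX)\|_2\lesssim\|A_l\|_{S_4}\|\Lambda\|_{S_4}^a\lesssim n^{-1/2}$.

Only the first derivative remains:
$$|J_{l,t}|\lesssim n^{-1/8}+n^{3/8}\|\nabla F(BX)\|_2.\tag{A.5}$$

**Step 4: Integration by parts in $Y$.** By duality, there is a matrix-valued $\tau=\tau(X)$ with $\|\tau\|_2\le1$ such that
$$\|\nabla F(BX)\|_2=(k-1)\,\mathbb E\big[h\,(Y^\top A_l\tau\Lambda Y)\,W'^{\,k-2}\big]=(k-1)\,\mathbb E\big[h\langle Y,H(BY)\rangle\big],$$
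where
$$H(u)=\mathbb E\big[\Theta u\,\langle\Lambda X,u\rangle^{k-2}\big],\qquad\Theta=A_l\tau\Lambda B^{-1}.$$
By (A.2) and (A.4),
$$\|\Theta\|_2\le v_l^2n^{-3/4},\qquad\|\Theta B\|_2\lesssim n^{-7/8}2^{l/16}.\tag{A.6}$$

We apply Lemma B.2 to $Y$, $h$ and $H$. By the product rule, each $\nabla^aH(BY)$ is a bounded combination, up to permutations of indices, of the tensors
$$\Xi_b=\mathbb E_X\big[\Theta\otimes(\Lambda X)^{\otimes b}\,W'^{\,k-2-b}\big],\qquad
\Xi_b'=\mathbb E_X\big[\Theta BY\otimes(\Lambda X)^{\otimes b}\,W'^{\,k-2-b}\big],$$
with $0\le b\le k-2$. Hence
$$\|\nabla F(BX)\|_2\lesssim n^{3/8}\sum_{b=0}^{k-2}\big(\|\Xi_b\|_2+\|\Xi_b'\|_2\big).$$
There are three kinds of terms.

*The term $\Xi_0$.* We have $\|A'\|_F\le1$ and $\|A'\|_{\rm op}\le\rho$. Applying the definition of $\Phi_{k-2}$ to each entry of $\Theta$ gives
$$\|\Xi_0\|_2\le\Phi_{k-2}(\rho)\|\Theta\|_2\le v_l^2n^{-3/4}\,\Phi_{k-2}(\rho).$$

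*The terms $\Xi_b$ with $b\ge1$.* Use Lemma B.1(c) conditionally on $Y$, with $U=\Theta$ and $\phi=W'^{\,k-2-b}$. The conditional $L^4$ norm of $\phi$ is $\lesssim|A'Y|^{k-2-b}$, so
$$|\Xi_b|\lesssim\|\Theta\|_2\,\|\Lambda\|_{S_4}^b\,|A'Y|^{k-2-b}.$$
Thus $\|\Xi_b\|_2\lesssim n^{-7/8}$.

*The terms $\Xi_b'$.* Let $D=(\mathbb E[B\Theta^\top\Theta B])^{1/2}$. Then $\mathbb E_X|\Theta BY|^2=|DY|^2$ and $\|D\|_F=\|\Theta B\|_2$. The same lemma with $U=\Theta BY$ gives $|\Xi_b'|\lesssim|DY|\,|A'Y|^{k-2-b}$. By Cauchy–Schwarz, Lemma B.1(a) and (A.6), we get $\|\Xi_b'\|_2\lesssim n^{-7/8}2^{l/16}$.

Substituting into (A.5) and recalling that $n=2^ln_0$,
$$|J_{l,t}|\lesssim n_0^{-1/8}2^{-l/16}+v_l^2\,\Phi_{k-2}(\rho).$$
Now sum over $l$ in (A.3). Since $n_0^{-1/8}\le\rho^{1/4}$ and $\sum_lv_l^2\lesssim1$, this proves (A.1).

**Step 5: Truncation and induction.** Suppose only that $\|f\|_2,\|h\|_2\le1$. Let $f_1=f\,\mathbb I(|f|\le\rho^{-1/2})$, and define $h_1$ likewise. Then
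$$\|f_1\|_q\le\rho^{-(1-2/q)/2},\qquad\|f-f_1\|_{4/3}\le\rho^{1/4},$$
and the same bounds hold for $h$. By independence, $\|fh-f_1h_1\|_{4/3}\le2\rho^{1/4}$. Also $\|W^k\|_4\lesssim1$. Applying (A.1) to $f_1,h_1$ and Hölder's inequality to the remainder gives
$$\Phi_k(\rho)\lesssim\rho^{-(1-2/q)}\big(\rho^{1/4}+\Phi_{k-2}(\rho)\big).$$
Given $\gamma<1/4$, choose $\gamma'\in(\gamma,1/4)$ and $q>2$ with $1-2/q=\gamma'-\gamma$. By induction $\Phi_{k-2}(\rho)\lesssim\rho^{\gamma'}$, and so $\Phi_k(\rho)\lesssim\rho^\gamma$. ∎

### A.2 Proof of Proposition 2.2

Rescale so that $\kappa=1$. By independence, any concatenation of the $X_m$ is 1-sub-Gaussian. Averaging over a uniformly random subset $I\subset[M]$, we can write
$$Q_c(\mathbf 1)=4\,\mathbb E_I\sum_{m\in I,\ m'\notin I}c_{mm'}X_m^\top\Omega_{mm'}X_{m'}.$$
For fixed $I$, the sum is a bilinear form in two independent vectors, with Frobenius norm at most 1. Lemma B.1(a) therefore gives, for an absolute constant $C$,
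$$\|Q_c(z)\|_q\le Cq\qquad\text{for all }q\ge2\text{ and all }z.\tag{A.7}$$

We pass from $\mathbf 1$ to $z$ one sign at a time, absorbing earlier changes into $c$. At cluster $m$, write the current statistic as $U+W$. Here $U$ depends only on the vector $X_{-m}$ of the other clusters, and $W=2X_m^\top D_mX_{-m}$. The matrix $D_m$ is $\Omega_m$ with its columns multiplied by numbers in $[-1,1]$. Hence $\|D_m\|_{\rm op}\le n_{\rm eff}^{-1/2}$ and $\|D_m\|_F\le\|\Omega_m\|_F\le\nu$.

Flipping cluster $m$ changes the $K$th moment by
$$\mathbb E(U+W)^K-\mathbb E(U-W)^K=2\sum_{k\text{ odd}}\binom Kk\mathbb E[U^{K-k}W^k].$$
The term $k=1$ vanishes because $\mathbb EX_m=0$. For $k\ge3$, apply Proposition 2.1 with $f=1$ and $h=U^{K-k}$, noting that $U$ also satisfies (A.7). This bounds the term by a constant times
$$n_{\rm eff}^{-\gamma/2}\|\Omega_m\|_F^{k-\gamma}\le n_{\rm eff}^{-\gamma/2}\nu^{1-\gamma}\|\Omega_m\|_F^2.$$
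Summing over $m$ and using $\sum_m\|\Omega_m\|_F^2=1$ completes the proof. ∎

### A.3 Proof of Theorem 2.1

**Step 1: Characteristic functions.** We claim that for every fixed $\Gamma$,
$$\sup_{\max|c_{mm'}|\le\Gamma}\ \sup_z\big|\mathbb Ee^{iQ_c(\mathbf 1)}-\mathbb Ee^{iQ_c(z)}\big|\to0.\tag{A.8}$$
Take any sequence of pairs $(c,z)$. By (A.7), every subsequence has a further subsequence along which $Q_c(\mathbf 1)$ and $Q_c(z)$ converge in law, together with all their moments. By Proposition 2.2, the two limits have equal moments. By (A.7), their moment generating functions are finite near zero, so the limits coincide. This proves (A.8).

The remaining steps use only (A.8) and the boundedness of $\mathbb EQ(z)^2$.

**Step 2: Comparison with flipped data.** Let $Z^0,Z^1,\dots$ be independent uniform sign vectors, and let $\chi_j=\mathbb I(Z^j=\pm\mathbf 1)$. For $j\ge1$, define
$$D_j=Q(Z^j)-Q(\mathbf 1)+\chi_j,\qquad D_j^\circ=Q(Z^0Z^j)-Q(Z^0)+\chi_j,$$
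where sign vectors are multiplied coordinatewise. Adding $\chi_j$ moves the unavoidable ties away from zero without changing the p-values.

For $\theta\in\mathbb R^J$, put $c_{mm'}=\sum_j\theta_j(Z_m^jZ_{m'}^j-1)$. Then
$$\sum_j\theta_jD_j=Q_c(\mathbf 1)+\sum_j\theta_j\chi_j,\qquad\sum_j\theta_jD_j^\circ=Q_c(Z^0)+\sum_j\theta_j\chi_j.$$
Conditioning on the signs and using (A.8), the characteristic functions of $(D_j)_{j\le J}$ and $(D_j^\circ)_{j\le J}$ differ by $o(1)$. Both vectors are tight.

It suffices to prove the theorem along a further subsequence of any given subsequence. By a diagonal argument, we may therefore assume that for every $J$ both vectors converge in law to the same limit $(D_j^*)_{j\le J}$. We may also assume that $M$ is constant or tends to infinity.

Let $\psi:\mathbb R\to[0,1]$ be a Borel function that is almost surely continuous at $D_1^*$. Define
$$\pi_\psi=\mathbb E[\psi(D_1)\mid\text{data}],\qquad\pi_\psi^\circ=\mathbb E[\psi(D_1^\circ)\mid\text{data},Z^0].$$
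Their $J$th moments are $\mathbb E\prod_{j\le J}\psi(D_j)$ and $\mathbb E\prod_{j\le J}\psi(D_j^\circ)$, which have the same limit. Both variables lie in $[0,1]$, so they converge in law to a common limit $\pi_\psi^*$.

**Step 3: The flipped p-value.** Let $p^\circ=\mathbb P(D_1^\circ\ge0\mid\text{data},Z^0)$. Given the data, order the $L$ pairs $\{z,-z\}$ by decreasing $Q(z)$, breaking ties by a fixed rule. Let $V$ be the rank of $\{Z^0,-Z^0\}$ divided by $L$. Then $V$ is uniform on $\{1/L,\dots,1\}$, and
$$0\le p^\circ-V\le\mathbb P(D_1^\circ=0\mid\text{data},Z^0).\tag{A.9}$$

**Step 4: Part (a).** Choose a continuous $\psi$ with $\mathbb I_{[0,\infty)}\le\psi\le\mathbb I_{[-\eta,\infty)}$. Then $p^\eta\ge\pi_\psi$ and $\pi_\psi^\circ\ge V$. For any $\alpha'>\alpha$, the portmanteau theorem gives
$$\limsup\mathbb P(p^\eta\le\alpha)\le\mathbb P(\pi_\psi^*<\alpha')\le\liminf\mathbb P(\pi_\psi^\circ<\alpha')\le\alpha'.$$
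Now let $\alpha'\downarrow\alpha$.

**Step 5: Part (b).** Assumption 2.2 implies $\mathbb P(D_1^*=0)=0$. We may therefore take $\psi=\mathbb I_{[0,\infty)}$, for which $\pi_\psi=p$ and $\pi_\psi^\circ=p^\circ$. Also $\mathbb P(D_1^\circ=0)\to0$, so (A.9) shows that $p$ and $V$ have the same limit law.

If $M$ is constant, both variables take values in the same finite set. If $M\to\infty$, the limit is uniform on $[0,1]$ and Pólya's theorem applies. In either case the Kolmogorov distance $d_K(p,V)$ tends to zero, which is the first claim.

Given the data, $(R+1)p_R-1$ is $\mathrm{Bin}(R,p)$. Hence $\mathbb P(p_R\le\alpha)=\mathbb Eg(p)$ for a nonincreasing $g:[0,1]\to[0,1]$ with $\int_0^1g=\lfloor(R+1)\alpha\rfloor/(R+1)$. Since $V$ stochastically dominates the uniform law,
$$\mathbb Eg(p)\le\mathbb Eg(V)+d_K(p,V)\le\alpha+d_K(p,V).$$
This bound is uniform in $R$ and $\alpha$. ∎

### A.4 Proof of Proposition 2.3

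We use Theorem 8 of Carbery and Wright (2001): if $g$ is a polynomial of degree at most two in a Gaussian vector, then
$$\mathbb P(|g|\le\eta)\le C\eta^{1/2}(\mathbb Eg^2)^{-1/4}\tag{A.10}$$
for an absolute constant $C$.

**Part (a).** Rescale so that $\kappa=1$. Let $G_m$ be independent centered Gaussian vectors with the same covariances as the $X_m$, and let $Q_c^G$ be computed from them.

Let $Y$ have independent blocks, each equal to $X_m$ or $G_m$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\langle u,Y\rangle\|_{2+\delta}\lesssim|u|$. It follows that $\|DY\|_{2+\delta}\lesssim\|D\|_F$ for every matrix $D$.

Replace $X_m$ by $G_m$ one cluster at a time. The part of the statistic that involves cluster $m$ keeps its first two conditional moments. Its absolute moment of order $2+\delta$ is $\lesssim(\Gamma\|\Omega_m\|_F)^{2+\delta}$, where $\Gamma=\max|c_{mm'}|$. Using $|e^{ix}-1-ix+x^2/2|\le|x|^{2+\delta}$ and summing over $m$,
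$$\big|\mathbb Ee^{iQ_c(z)}-\mathbb Ee^{iQ_c^G(z)}\big|\lesssim\Gamma^{2+\delta}\nu^\delta.\tag{A.11}$$
The law of $Q_c^G(z)$ does not depend on $z$, so (A.8) holds.

Put $\sigma_{mm'}^2=\mathbb E(X_m^\top\Omega_{mm'}X_{m'})^2\le\|\Omega_{mm'}\|_F^2$. Then
$$\mathbb EQ(z)^2=\operatorname{Var}Q(\mathbf 1)=4\sum_{m<m'}\sigma_{mm'}^2\le2.$$
So Steps 2–5 of Appendix A.3 apply once Assumption 2.2 is verified.

Given $Z$, the variable $D^G=Q^G(Z)-Q^G(\mathbf 1)$ has second moment
$$16\sum_{m<m'}\sigma_{mm'}^2\,\mathbb I(Z_m\ne Z_{m'}).$$
This quantity has mean $2\operatorname{Var}Q(\mathbf 1)$. The indicators are pairwise independent, so its variance is $\lesssim\nu^2$. It is therefore bounded away from zero with probability tending to one. By (A.10), $\limsup\mathbb P(|D^G|\le2\eta)=O(\sqrt\eta)$.

By (A.11), applied conditionally on $Z$, the tight sequences $D^G$ and $Q(Z)-Q(\mathbf 1)$ have the same subsequential limits. Hence $\limsup\mathbb P(|Q(Z)-Q(\mathbf 1)|\le\eta)=O(\sqrt\eta)$, which gives Assumption 2.2.

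**Part (b).** Fix $z\ne\pm\mathbf 1$ and condition on $X'$. Then $Q(z)-Q(\mathbf 1)$ equals $Q''(z)-Q''(\mathbf 1)$ plus an affine function of $X''$. These two terms are uncorrelated, by the symmetry of $X''$. The conditional second moment is thus at least $\operatorname{Var}(Q''(z)-Q''(\mathbf 1))$, and (A.10) gives Assumption 2.2. ∎

## B Technical proofs

### B.1 Moment bounds

**Lemma B.1.** Let $X$ and $Y$ be independent and 1-sub-Gaussian.

(a) $\mathbb EXX^\top\preceq I$. For an absolute constant $C$ and all $q\ge2$,
$$\|AX\|_q\le C\sqrt q\,\|A\|_F,\qquad\|X^\top AY\|_q\le Cq\,\|A\|_F.$$

(b) For square-integrable random vectors $U,V$ with any dependence,
$$|\mathbb E[U\otimes V]|\le\|U\|_2\,\|\mathbb EVV^\top\|_{\rm op}^{1/2}.$$

(c) For any random tensor $U$, scalar random variable $\phi$ and fixed matrices $D_1,\dots,D_a$, where $a\ge0$,
$$\big|\mathbb E[\phi\,U\otimes D_1X\otimes\dots\otimes D_aX]\big|\le C(a)\,\|U\|_2\,\|\phi\|_4\prod_{i=1}^a\|D_i\|_{S_4}.$$

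*Proof.* (a) Expanding the moment generating function at zero gives the covariance bound. Chernoff's inequality gives $\mathbb P(|\langle u,X\rangle|>x)\le2e^{-x^2/2}$ for unit $u$. Hence $\|\langle u,X\rangle\|_q\le C\sqrt q\,|u|$ for all $u$. Minkowski's inequality in $L^{q/2}$, applied to the squared coordinates of $AX$, gives the first moment bound. Conditioning on $Y$ gives the second.

(b) For each coordinate $U_i$ and unit vector $e$,
$$\mathbb E[U_i\langle V,e\rangle]\le\|U_i\|_2\|\mathbb EVV^\top\|_{\rm op}^{1/2}.$$
Maximize over $e$, square, and sum over $i$.

(c) Let $V=\phi\,D_1X\otimes\dots\otimes D_aX$, and let $(\phi',X',V')$ be an independent copy of $(\phi,X,V)$. Then
$$\|\mathbb EVV^\top\|_{\rm op}\le\|\mathbb EVV^\top\|_F=\|\langle V,V'\rangle\|_2=\Big\|\phi\phi'\prod_iX^\top D_i^\top D_iX'\Big\|_2.$$
By Hölder's inequality and (a), this is at most $C(a)\|\phi\|_4^2\prod_i\|D_i^\top D_i\|_F$. Now apply (b). ∎

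### B.2 An approximate integration by parts

For a standard Gaussian vector, $\mathbb E\langle X,F(X)\rangle=\mathbb E\operatorname{div}F(X)$. The next lemma is a substitute that needs only a tail bound.

**Lemma B.2.** Let $X\in\mathbb R^n$ be 1-sub-Gaussian, let $f$ be any random variable on the same probability space, and let $q>2$. For every matrix $B\in\mathbb R^{n\times n}$ and polynomial map $F:\mathbb R^n\to\mathbb R^n$,
$$\big|\mathbb E[f\langle X,F(BX)\rangle]\big|\le C(q)\,\|f\|_q\,(1+\|B\|_F)\sum_{a\ge0}\|\nabla^aF(BX)\|_2.$$
Here $\nabla^aF(BX)$ is the tensor of $a$th partial derivatives of $F$, evaluated at $BX$.

*Proof.* Let $G,G'$ be standard Gaussian vectors, independent of each other and of $(X,f)$. Put $O=BX+G$.

**Step 1: An unbiased estimate of $F(BX)$.** Define the real polynomial map $\hat F(u)=\mathbb EF(u+iG')$. For a multi-index $\beta$, $\mathbb E(g+iG')^\beta$ is the Hermite polynomial $\mathrm{He}_\beta(g)$. Taylor's formula therefore gives
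$$\hat F(u+G)=\sum_\beta\frac{\partial^\beta F(u)}{\beta!}\,\mathrm{He}_\beta(G).$$
By orthogonality of the Hermite polynomials,
$$\mathbb E\hat F(u+G)=F(u),\qquad\mathbb E|\hat F(u+G)|^2=\sum_a\frac{|\nabla^aF(u)|^2}{a!}.$$
Write $\hat F=|\hat F|\,\theta$, where $\theta$ is a measurable map into the unit sphere. With $1/q+1/q'=1/2$, Hölder's inequality gives
$$\big|\mathbb E[f\langle X,F(BX)\rangle]\big|=\big|\mathbb E[f\langle X,\hat F(O)\rangle]\big|\le\|f\|_q\,\|\hat F(O)\|_2\,\|\langle X,\theta(O)\rangle\|_{q'}.$$
Since $\|\hat F(O)\|_2\le\sum_a\|\nabla^aF(BX)\|_2$, it remains to bound the last factor.

**Step 2: A direction chosen from $O$ is poorly aligned with $X$.** For fixed $x$, the likelihood ratio of $Bx+G$ with respect to $G$ has second moment $e^{|Bx|^2}$. By Cauchy–Schwarz, for $y>0$,
$$\mathbb P\big(|\langle x,\theta(Bx+G)\rangle|>y\big)\le e^{|Bx|^2/2}\,\mathbb P\big(|\langle x,\theta(G)\rangle|>y\big)^{1/2}.$$
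Integrate this over the law of $X$ on the set $\{|Bx|\le y/2\}$, and use Jensen's inequality. Because $\theta(G)$ is a unit vector independent of $X$, we have $\mathbb P(|\langle X,\theta(G)\rangle|>y)\le2e^{-y^2/2}$. Therefore
$$\mathbb P\big(|\langle X,\theta(O)\rangle|>y\big)\le\mathbb P(|BX|>y/2)+\sqrt2\,e^{-y^2/8}.$$
Integrating this tail bound and using Lemma B.1(a) gives $\|\langle X,\theta(O)\rangle\|_{q'}\le C(q)(1+\|B\|_F)$. ∎
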